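# LOCAL MINIMA OF DISCONTINUOUS EMPIRICAL MEANS: SHARP THRESHOLDS FOR THE SEARCH RADIUS

Claude

*Autonomous unpublished manuscript*

## 1. EMPIRICAL APPROXIMATION OF DISCONTINUOUS STOCHASTIC PROGRAMMING PROBLEMS

We study the problem

$$\text{minimize } [F(x)=\mathbf E f(x,\theta)],\qquad x\in O\subset R^n, \tag{1}$$

where $O$ is bounded, open and convex, and $f(\cdot,\theta)$ jumps across surfaces that depend on the random parameter $\theta$. The expectation usually smooths out the jumps. They persist in the empirical mean

$$F_N(x)=\frac1N\sum_{i=1}^N f(x,\theta_i) \tag{2}$$

of independent observations $\theta_1,\dots,\theta_N$.

Ermol'ev and Norkin [1, 2] motivate stochastic gradient methods by the warning that local minima of (2) can be unrelated to those of (1). Global minima of (2), however, are consistent under weak conditions. We ask how much of global optimality must be verified before a solution of (2) says something about (1).

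Following [3], call $y$ an *$r$-minimum* if it minimizes $F_N$ over the closed ball $B(y,r)\subset O$. These are the points where a local search of radius $r$ can stop. Their set $M_N(r)$ shrinks as $r$ grows.

We describe $M_N(r)$ for fixed $n$, as $N\to\infty$ and $r=r_N\to0$. The integrand is a bounded jump function in the sense of Definition 3.1. The existence statements require that $f$ can increase in every direction and that its jumps decorrelate along at least one direction. The exact constants require decorrelation in all directions, and the last two statements below concern nondegenerate stationary points (Definition 3.2). There are four regimes:

— If $Nr/\log N\to0$, the $r$-minima accumulate everywhere, whatever the gradient of $F$.

— If $Nr/\log N\to c\in(0,\infty)$, they accumulate where $cI(x)<n$ and disappear where $cI(x)>n$. The function $I$ is given by the variational formula (6).

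— If $\log N/N\ll r\ll N^{-1/3}$, they fill an explicit convex body of size $[\log(1/(Nr^3))/(Nr)]^{1/2}$ around each stationary point, including saddles and maxima.

— If $r\gg N^{-1/3}$, they survive only at the local minima of $F$.

Thus $\log N/N$ is the exact threshold for stationarity of local solutions, and $N^{-1/3}$ is the exact threshold for excluding saddles and maxima. These results concern the set of all $r$-minima, with no active constraints. We do not determine which of them a particular search rule reaches.

For smooth integrands, the critical points of $F_N$ and $F$ are matched in [4]. Consistency of stationary points for nonsmooth Lipschitzian integrands is studied in [5, 6]. Spurious minima near saddles are counted in [7] for a nonsmooth model with Gaussian measurements. For discontinuous integrands, the rate $N^{-1/3}$ for essentially global minimizers is due to Kim and Pollard [8]. Smoothing is developed in [9], and methods that escape shallow minima when $\sup|F_N-F|$ is small are given in [10, 11]. A uniform error of order $N^{-1/2}$ yields only the sufficient radii $N^{-1/2}$ and $N^{-1/4}$ in place of the two thresholds above.

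Sufficiency of the two thresholds follows from standard local bounds for empirical processes. The contribution here is their necessity, together with the limit sets and constants. In one dimension these are closely related to the Erdős–Rényi law [12] and the laws for empirical increments [13, 14]. In several dimensions each observation affects a whole surface, so disjoint balls are dependent. The same difficulty arises for the largest empty disk among random lines [15]. Our proof uses exponential tilting, a duality with measures like that in [16], and the truncated second moment of likelihood ratios known from detection theory [17].

Section 2 presents two examples, and Section 3 introduces the class of integrands. Section 4 treats radii of order $\log N/N$. Section 5 treats larger radii and derives the consistency criteria.

## 2. EXAMPLES OF DISCONTINUOUS STOCHASTIC SYSTEMS

### 2.1. Deficit at Ruin

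Take the insurance model of [1, Section 2.1] without reinsurance. Claims arrive at the points $\tau_1<\tau_2<\dots$ of a homogeneous Poisson process on $[0,T]$. Their sizes $\zeta_j$ are independent of each other and of the arrivals. They have a common bounded density, continuous and positive on $(0,1)$ and zero elsewhere. With capital $x_1$ and premium rate $x_2$, the reserve after claim $j$ is

$$R_j(x)=x_1+x_2\tau_j-\zeta_1-\dots-\zeta_j .$$

Let $f(x,\theta)=-R_j(x)$ for the first $j$ with $R_j(x)\le0$, and let $f=0$ if there is no such $j$. Counting a zero reserve as ruin leaves $F$ unchanged and makes $f$ lower semicontinuous. The closure of $O$ lies in the open positive quadrant.

As the capital grows, the deficit falls to zero and then jumps to the deficit at a later ruin, if there is one.

### 2.2. Linear Decision Rules

Let $\theta=(Y,Z_0,Z)$, where $Y$ takes both values $\pm1$ with positive probability. Given $Y$, let $(Z_0,Z)$ have a continuous positive density on $[-1,1]^{n+1}$. For

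$$f(x,\theta)=\mathbf 1\{Y(Z_0+\langle x,Z\rangle)<0\},$$

$F_N$ is the frequency of classification errors. Its minimization is also known as maximum score estimation (see [8]).

## 3. RANDOM JUMP FUNCTIONS

Write $\operatorname{osc}(g;B)=\sup_Bg-\inf_Bg$ and $\omega(x,\rho)=\operatorname{osc}(f(\cdot,\theta);B(x,\rho))$. The letter $m$ always denotes a nonnegative measure with finite support in $R^n$. Its mass is $|m|$, and

$$m(a,t)=m\{u:\langle a,u\rangle>t\}.$$

Probability spaces are complete. Positive constants $C,\gamma$ do not depend on $N$ and may change from line to line. "With high probability" means with probability tending to one.

**Definition 3.1.** A jointly measurable function $f$, lower semicontinuous in $x$, is a *jump function* if two conditions hold. First, for some $L$ and all balls in $O$,

$$|f|\le L,\qquad \mathbf E\,\omega(x,\rho)\le L\rho. \tag{3}$$

Second, for each $x\in O$ there are a vector $b(x)$ and a finite measure $\nu_x$ on a bounded subset of $R^n\times[-2L,2L]$ such that, for every $m$,

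$$\lim_{y\to x,\ \rho\downarrow0}\frac1\rho\Big(\mathbf E\exp\int[f(y+\rho u,\theta)-f(y,\theta)]\,m(du)-1\Big)=\Psi_x(m), \tag{4}$$

$$\Psi_x(m)=\int\langle b(x),u\rangle\,m(du)+\int\!\!\int_0^\infty\big(e^{Jm(a,t)}-1\big)\,dt\,\nu_x(da,dJ). \tag{5}$$

Here $b$ is the mean slope between jumps, and $\nu_x$ is the intensity of jumps of height $J$ across hyperplanes with normal $a$. Representations of random fields by hyperplanes go back to Chentsov [18]. Define

$$I(x)=\sup\{-\Psi_x(m):\ \operatorname{supp}m\subset B(0,1)\}\in[0,\infty]. \tag{6}$$

Jump functions have the following properties.

— Let $\xi$ be the integral in (4). By (3), $\rho^{-1}(\mathbf Ee^{s\xi}-1)=s\mathbf E\xi/\rho+s^2\mathbf E\xi^2/(2\rho)+O(s^3)$ uniformly as $s\downarrow0$. Comparison with $\Psi_x(sm)$ shows that both coefficients converge. In particular,

$$\rho^{-1}\mathbf E\xi^2\to K_x(m)=\int\!\!\int_0^\infty J^2m(a,t)^2\,dt\,d\nu_x. \tag{7}$$

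Put $V_x(u)=K_x(\delta_u)=\int J^2\langle a,u\rangle_+\,d\nu_x$. Then $V_x(u)\le2L^2\|u\|$.

— The function $F$ is Lipschitzian, and its difference quotients converge even when the base point moves. Hence $F$ is strictly differentiable everywhere, so it is continuously differentiable, and

$$\langle\nabla F(x),u\rangle=\langle b(x),u\rangle+\int J\langle a,u\rangle_+\,d\nu_x. \tag{8}$$

— Since the limit (4) is joint in $y$ and $\rho$, the function $\Psi_x(m)$ is continuous in $x$. Thus $I$ is lower semicontinuous.

— We have $\Psi_x(m)\ge\int\langle\nabla F(x),u\rangle\,dm$ and $\Psi_x(s\delta_u)=s\langle\nabla F(x),u\rangle+O(s^2)$. Therefore $I(x)=0$ exactly when $\nabla F(x)=0$.

**Definition 3.2.** A point $x$ is *two-sided* if, for each $u\ne0$, either $\langle b(x),u\rangle>0$ or $\nu_x\{J>0,\ \langle a,u\rangle>0\}>0$.

The jumps *decorrelate in $k$ directions* at $x$, where $1\le k\le n$, if there are a $k$-dimensional subspace $S$ and $\alpha\in(0,1]$ such that

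$$\mathbf E[\omega(y,\rho)\,\omega(y',\rho)]\le C\rho\,(\rho/\|y-y'\|)^\alpha \tag{9}$$

for all small $\rho$ and all distinct $y,y'$ near $x$ with $y-y'\in S$.

A stationary point $x^*$ is *nondegenerate* if $F$ is twice continuously differentiable near it, $H=\nabla^2F(x^*)$ is invertible, and $V_{x^*}(u)>0$ for $u\ne0$. At such a point we put

$$\Gamma_g(m)=\int\langle g,u\rangle\,dm+\tfrac12K_{x^*}(m),\qquad Q(g)=\sup\{-\Gamma_g(m):\ \operatorname{supp}m\subset B(0,1)\}. \tag{10}$$

**LEMMA 3.1.** (a) Let $x$ be two-sided. Then all $y$ near $x$ are two-sided, and there are $\gamma_0,C_0>0$ such that, for these $y$,

$$\Psi_y(m)\ge\gamma_0\int\|u\|\,dm-C_0\quad\text{if }\operatorname{supp}m\subset B(0,2). \tag{11}$$

Moreover, $I(y)\le(C_0/\gamma_0)\|\nabla F(y)\|$.

(b) A nondegenerate stationary point is two-sided, and each $\Gamma_g$ satisfies a bound of the form (11). The function $Q$ is finite, convex, positively homogeneous of degree two, and positive for $g\ne0$.

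**Proof.** (a) For a unit vector $e$, the ratio $\Psi_x(s\delta_e)/s$ increases with $s$ to a positive, possibly infinite, limit. For fixed $s$ it is continuous in $x$. By (3) it is Lipschitzian in $e$, uniformly in $x$. Compactness of the sphere gives $s,\gamma_0>0$ with $\Psi_y(s\delta_e)\ge s\gamma_0$ for all $e$ and all $y$ near $x$. Such $y$ are two-sided, and convexity in $s$ gives

$$\langle b(y),u\rangle+\int Je^{sJ}\langle a,u\rangle_+\,d\nu_y\ge\gamma_0\|u\|.$$

In (5), for $0<t<2\|a\|$, use the tangent inequality

$$e^{Jv}-1\ge Je^{sJ}v-(sJe^{sJ}-e^{sJ}+1),\qquad v=m(a,t).$$

The last bracket is at most $CJ^2$. Also $\int\|a\|J^2d\nu_y\le4nL^2$, by summing $V_y$ over the signed coordinate vectors. Since $\int_0^\infty m(a,t)dt=\int\langle a,u\rangle_+dm$, we obtain (11).

If $\Psi_y(m)\le0$, then $\int\|u\|dm\le C_0/\gamma_0$. As $-\Psi_y(m)\le\|\nabla F(y)\|\int\|u\|dm$, the bound on $I$ follows.

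(b) Suppose there are no upward jumps in direction $u$. Since $V_{x^*}(u)>0$, the integral in (8) is negative. Hence $\langle b(x^*),u\rangle>0$, and $x^*$ is two-sided.

For $m$ on $B(0,2)$, the Cauchy–Schwarz inequality gives

$$\Big(\int V_{x^*}\,dm\Big)^2\le 2K_{x^*}(m)\int\|a\|J^2\,d\nu_{x^*}.$$

Thus $K_{x^*}(m)\ge\gamma(\int\|u\|dm)^2$. This proves the bound for $\Gamma_g$ and the finiteness of $Q$. The other properties follow directly from (10). Q.E.D.

The next lemma shows that Definition 3.1 covers the usual piecewise smooth models.

**LEMMA 3.2.** Let $\theta\in R^d$ have a bounded density $p$ with compact support. Let $h_1,\dots,h_q$ and $\varphi_\sigma$, $\sigma\in\{-1,1\}^q$, be continuously differentiable on $R^n\times R^d$, and put

$$f(x,\theta)=\min\{\varphi_\sigma(x,\theta):\ \sigma_jh_j(x,\theta)\ge0\text{ for all }j\}.$$

For each $x\in\overline O$, assume that $\nabla_\theta h_j\ne0$ on the surface $\{\theta\in\operatorname{supp}p:h_j(x,\theta)=0\}$. Assume also that, at almost every point of this surface, $p$ is continuous and no other $h_l$ vanishes.

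Then $f$ is a jump function with $b=\mathbf E\nabla_xf$. The measure $\nu_x$ is the sum, over $j$ and both signs, of the images of the surface measures $p\|\nabla_\theta h_j\|^{-1}d(\text{area})$ under $\theta\mapsto\pm(\nabla_xh_j,J_j)$. Here $J_j$ is the jump of $f$ from $h_j<0$ to $h_j>0$. Condition (9) holds if its right side bounds $\mathbf P\{|h_j(y,\theta)|\le\rho,\ |h_l(y',\theta)|\le\rho\}$ for all $j,l$.

**Proof.** Lower semicontinuity follows from the formula for $f$. We have

$$\omega(y,\rho)\le C\rho+C\sum_j\mathbf 1\{|h_j(y,\theta)|\le C\rho\}. \tag{12}$$

Taking $h_j$ as a local coordinate in $\theta$ shows that each event in (12) has probability $O(\rho)$. This gives (3) and the assertion about (9).

In (4), the observations outside these events contribute $\int\langle b,u\rangle dm$, by dominated convergence. On the $j$th event use the coordinate $t=h_j(y,\theta)/\rho$. For almost every $t$ and almost every surface point, the other events do not occur in the limit, and

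$$f(y+\rho u,\theta)-f(y,\theta)\to J_j\big(\mathbf 1\{t+\langle\nabla_xh_j,u\rangle>0\}-\mathbf 1\{t>0\}\big).$$

Dominated convergence now gives (5). Negative $t$ produce the plus sign in $\nu_x$, and positive $t$ the minus sign. Q.E.D.

**Example 3.1.** In Section 2.1, condition on the number $q$ of claims and apply Lemma 3.2 with $h_j=R_j$. Given the arrival times, each $R_j(y)$ has a density bounded independently of $q$. So does each pair $(R_j(y),R_l(y'))$ with $j\ne l$. For $j=l$, the inequalities $|R_j(y)|\le\rho$ and $|R_j(y')|\le\rho$ force $|\langle y-y',(1,\tau_j)\rangle|\le2\rho$. The latter event has probability at most $Cq\rho/\|y-y'\|$. All constants grow polynomially in $q$, so we may average over $q$ by dominated convergence. Thus $f$ is a jump function, and (9) holds with $k=n=2$ and $\alpha=1$.

Upward jumps have normals $(1,\tau)$, and have positive intensity on every interval of $\tau\in(0,T)$. If $u\ne0$ and $u_1+u_2\tau\le0$ throughout $(0,T)$, then

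$$\langle b,u\rangle=-\mathbf E[(u_1+u_2\tau_{\rm ruin});\ \text{ruin}]>0.$$

So every point is two-sided.

By (8), $\partial F/\partial x_1>b_1=-\mathbf P\{\text{ruin}\}$. The sample gradient proposed for this model in [1, Section 2.1] is therefore biased. The convergence theorems of [1] are unaffected, but their unbiasedness hypothesis fails for that estimator.

**Example 3.2.** In Section 2.2, condition on $Y$ and take $h=Z_0+\langle x,Z\rangle$. Integration first over $Z_0$ and then over $Z$ gives (9) with $k=n$ and $\alpha=1$. Both labels occur along each surface $h=0$, so every point is two-sided.

We also need a local concentration bound.

**LEMMA 3.3.** Assume (3). There are $C_1,\gamma_1>0$, depending only on $n$ and $L$, with the following property. If $B(y,3\rho)\subset O$, $N\rho\ge1$ and $t\ge C_1\sqrt{\rho/N}$, then

$$\mathbf P\{\operatorname{osc}(F_N-F;B(y,\rho))>t\}\le\exp[-\gamma_1Nt\log(1+t/\rho)]. \tag{13}$$

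**Proof.** We use two published bounds for $Z=\max_g\sum_i(g(\theta_i)-\mathbf Eg)$ over a finite class with envelope $G$. By [19, Theorem 2.14.2],

$$\mathbf EZ\le C\sqrt N\int_0^{\|G\|_2}\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon,$$

where $N_{[\,]}$ is the $L_2$ bracketing number. By [20], if $|g-\mathbf Eg|\le U$ and $v=N\max\operatorname{Var}g+2U\mathbf EZ$, then

$$\mathbf P\{Z\ge\mathbf EZ+s\}\le\exp\Big[-\frac{s}{2U}\log\Big(1+\frac{Us}{v}\Big)\Big].$$

Cover $B(y,\rho)$ by at most $(3\rho/\rho_0)^n$ balls $B_i$ of radius $\rho_0\le\min(\rho,t/(8L))$, centered in it. Take the class $g_{ij}=\sup_{B_i}f-\inf_{B_j}f$. The oscillation in (13) is at most $Z/N+2L\rho_0$.

The envelope $\omega(y,2\rho)$ has second moment at most $4L^2\rho$. For $\rho'\le\rho$, grouping the centers into balls of radius $\rho'$ gives at most $(C\rho/\rho')^{2n}$ brackets of size $C\sqrt{\rho'}$. (For $\rho'<\rho_0$, use the functions themselves.) Hence $\mathbf EZ\le C\sqrt{N\rho}$ and $v\le CN\rho$. Take $U=4L$, $s=Nt/2$ and $C_1$ large. Q.E.D.

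## 4. MINIMA OF LOGARITHMIC RADIUS

**THEOREM 4.1.** Let $f$ be a jump function, let $Nr/\log N\to c\in(0,\infty)$, and let $\delta>0$.

(a) Let $X\subset O$ be compact and $I_0<\min_XI$. With high probability, $M_N(r)\cap X$ can be covered by at most $N^{n-cI_0+\delta}$ balls of radius $r$. In particular, if $cI>n$ on $X$, this set is empty with high probability.

(b) Let $x$ be two-sided, let the jumps decorrelate in $k$ directions at $x$, and let $cI(x)<k$. With high probability, any fixed neighborhood of $x$ contains at least $N^{k-cI(x)-\delta}$ points of $M_N(r)$ that are pairwise more than $r$ apart.

When $k=n$, as in both examples, the critical radius at a nonstationary two-sided point is therefore

$$\frac{n}{I(x)}\cdot\frac{\log N}{N}.$$

The proof rests on four lemmas. They will also be used in Section 5, so we state them for two cases at once. Let $r\to0$, $0<\lambda=\lambda_N\le1$ and $\ell=Nr\lambda^2\to\infty$.

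*Case P (Poisson).* Here $\lambda=1$. For $z\in O$, put $x(z)=z$, $\Phi_z=\Psi_z$ and $\mathcal I(z)=I(z)$.

*Case G (Gaussian).* Here $\lambda\to0$, $r/\lambda\to0$, and $x^*$ is a nondegenerate stationary point. For $z\in R^n$, put $x(z)=x^*+\lambda z$, $\Phi_z=\Gamma_{Hz}$ and $\mathcal I(z)=Q(Hz)$.

The parameter $z$ stays in a fixed compact set. In both cases $F$ has Lipschitz constant at most $C\lambda$ on $B(x(z),3r)$. Also, dilating the support of $m$ by a factor $s>0$ multiplies $\Phi_z(m)$ by $s$.

For a center $x=x(z)$, define

$$D_x(u)=\frac{F_N(x+ru)-F_N(x)}{r\lambda},\qquad \xi=\int[f(x+ru,\theta)-f(x,\theta)]\,m(du),$$

$$\Phi_{N,x}(m)=\frac1\ell\log\mathbf E\exp\Big(\ell\int D_x\,dm\Big)=\frac{\log\mathbf Ee^{\lambda\xi}}{r\lambda^2}. \tag{14}$$

Let $\widetilde{\mathbf P}$ be the law of independent observations with density $w=e^{\lambda\xi}/\mathbf Ee^{\lambda\xi}$. Its likelihood ratio is

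$$\mathcal L_x=\prod_{i=1}^N w(\theta_i)=\exp\Big[\ell\Big(\int D_x\,dm-\Phi_{N,x}(m)\Big)\Big]. \tag{15}$$

The derivative of $\Phi_{N,x}$ with respect to the mass at $u$ is $\widetilde{\mathbf E}D_x(u)$. For $m=0$ we have $\widetilde{\mathbf P}=\mathbf P$.

**LEMMA 4.1.** (a) If $z_N\to z$, then $\Phi_{N,x(z_N)}(m)\to\Phi_z(m)$. The convergence is uniform over measures of bounded mass on a fixed finite subset of $B(0,2)$.

(b) For all $\mu,\kappa,A>0$ there is $\eta\in(0,1)$ such that, for large $N$,

$$\widetilde{\mathbf P}\{\operatorname{osc}(D_x;B(u,\eta))>\kappa\}\le e^{-A\ell}. \tag{16}$$

This holds uniformly in the center $x$, in $\|u\|\le2$, and in measures on $B(0,2)$ with $|m|\le\mu$.

**Proof.** For such measures $|\xi|\le\mu\,\omega(x,2r)\le2L\mu$. Therefore

$$|w-1|\le C\lambda(\omega(x,2r)+r)\le C\lambda, \tag{17}$$

with constants that depend on $\mu$ but not on the support of $m$. By (3) and (17), the function $\widetilde F=\mathbf E[wf]$ has Lipschitz constant $C\lambda$ on $B(x,3r)$. Condition (3) holds under the tilted law with a larger constant.

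(a) The derivatives $\widetilde{\mathbf E}D_x(u)$ are thus bounded, so pointwise convergence suffices. In Case P it follows from (4). In Case G,

$$\log\mathbf Ee^{\lambda\xi}=\lambda\mathbf E\xi+\tfrac12\lambda^2\mathbf E\xi^2+O(\lambda^3r+\lambda^2r^2).$$

On $B(x(z_N),2r)$ we have $\nabla F=\lambda(Hz+o(1))$. Hence $\mathbf E\xi=r\lambda(\int\langle Hz,u\rangle dm+o(1))$. Now use (7).

(b) For small $\eta$, the oscillation of $\widetilde F$ on $B(x+ru,\eta r)$ is at most $\kappa r\lambda/2$. Apply Lemma 3.3 to the tilted law with $\rho=\eta r$ and $t=\kappa r\lambda/2$. Its hypotheses hold for large $N$ because $\ell\to\infty$. Since $\log(1+\lambda s)\ge\lambda\log(1+s)$, the probability is at most

$$\exp\big[-\tfrac12\gamma_1\kappa\ell\log(1+\kappa/(2\eta))\big].$$

This is below $e^{-A\ell}$ for small $\eta$. Q.E.D.

**LEMMA 4.2.** Suppose that $\mathcal I>I_0$ on a compact set of parameters. Then there is $\eta\in(0,1)$ such that, for large $N$ and all $z$ in that set,

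$$\mathbf P\{M_N(r)\cap B(x(z),\eta r)\ne\varnothing\}\le e^{-I_0\ell}.$$

**Proof.** We may assume $I_0>0$. For each parameter there is a measure on $B(0,1)$ with $\Phi_z(m)<-I_0$. By Lemma 4.1(a) and compactness, there are finitely many measures and a $\delta>0$ such that, for large $N$, each center $x$ satisfies $\Phi_{N,x}(m)\le-I_0-2\delta$ for one of them. Let $\mu$ bound their masses. Put $\kappa=\delta/(2\mu)$, and take $\eta$ from (16) with $A=I_0+\delta$.

Let $x+rv$ be an $r$-minimum with $\|v\|\le\eta$. Then $D_x(u+v)\ge D_x(v)$ for $u\in\operatorname{supp}m$. There are two possibilities.

The oscillation of $D_x$ may exceed $\kappa$ on one of the balls $B(u,\eta)$ with $u\in\{0\}\cup\operatorname{supp}m$. By (16) for the original law, this has probability at most $Ce^{-(I_0+\delta)\ell}$.

Otherwise $\int D_xdm\ge-2\kappa\mu=-\delta$. By (14) and Markov's inequality, this has probability at most $e^{-(I_0+\delta)\ell}$. Q.E.D.

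The next lemma gives the converse: a change of measure with the same exponential cost creates an $r$-minimum.

**LEMMA 4.3.** Fix $z$ and $\delta>0$. In Case P, assume that $z$ is two-sided. Consider any sets of centers whose parameters tend uniformly to $z$. For each such center $x$ there are a measure on $B(0,2)$, of uniformly bounded mass, and an event $\mathcal E_x$ such that $\widetilde{\mathbf P}(\mathcal E_x)\to1$ uniformly in $x$. On $\mathcal E_x$,

$$M_N(r)\cap B(x,r)\ne\varnothing,\qquad \mathcal L_x\le e^{(\mathcal I(z)+\delta)\ell}. \tag{18}$$

In particular, $\mathbf P(\mathcal E_x)\ge(1-o(1))e^{-(\mathcal I(z)+\delta)\ell}$.

**Proof.** By Lemma 3.1, $\mathcal I(z)$ is finite and $\Phi_z$ satisfies (11). Choose $\varepsilon\in(0,1)$ with $\varepsilon\mathcal I(z)\le\delta/4$. Put

$$\mathcal R=\{\varepsilon\le\|u\|\le1+\varepsilon\},\qquad \mu=\frac{2(C_0+1)}{\gamma_0\varepsilon},\qquad \kappa=\min\Big(\frac{\gamma_0\varepsilon}2,\frac{\delta}{4\mu}\Big).$$

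Every measure on $\mathcal R$ of mass $\mu$ satisfies

$$\kappa|m|-\Phi_z(m)\le-1. \tag{19}$$

Take $\eta$ from Lemma 4.1(b) for the constants $\mu$, $\kappa/4$ and $A=1$. Let $\mathcal N\subset\mathcal R$ be a finite $\eta$-net. Note that $\mu$ and $\kappa$ were fixed before the net.

For each center $x$, let $m$ maximize $\kappa|m|-\Phi_{N,x}(m)$ over measures on $\mathcal N$ of mass at most $\mu$. The value at $m=0$ is zero. By (19) and Lemma 4.1(a), $|m|<\mu$ for large $N$. The optimality conditions are therefore

$$\widetilde{\mathbf E}D_x(u)\ge\kappa\quad(u\in\mathcal N),$$

with equality on $\operatorname{supp}m$. Using (15) and the dilation property, we obtain

$$\ell^{-1}\widetilde{\mathbf E}\log\mathcal L_x=\kappa|m|-\Phi_{N,x}(m)\le\frac\delta4+(1+\varepsilon)\mathcal I(z)+o(1)\le\mathcal I(z)+\frac\delta2+o(1).$$

By (3) and (17), each $D_x(u)$ has tilted variance at most $Cr/(Nr^2\lambda^2)=C/\ell$. Chebyshev's inequality shows that, with tilted probability tending to one, $D_x\ge\kappa/2$ on $\mathcal N$ and the bound on $\mathcal L_x$ in (18) holds. By (16) we may also require $D_x\ge\kappa/4$ on all of $\mathcal R$. Let $\mathcal E_x$ be the intersection of these events.

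The lower semicontinuous function $F_N$ attains its minimum over $B(x,(1+\varepsilon)r)$ at some point $y$. Since $D_x(0)=0$, on $\mathcal E_x$ we have $\|y-x\|<\varepsilon r$. Thus $B(y,r)$ lies in the larger ball, and $y$ is an $r$-minimum.

The last assertion follows from $\widetilde{\mathbf P}(\mathcal E_x)=\mathbf E[\mathcal L_x\mathbf 1_{\mathcal E_x}]$. Q.E.D.

**LEMMA 4.4.** Let $z$ be as in Lemma 4.3. Assume that the jumps decorrelate in $k$ directions at $z$ in Case P, or at $x^*$ in Case G. Suppose that

$$\ell r\to0,\qquad \ell^{-1}\log(\lambda/r)\to\beta\in(0,\infty),\qquad \mathcal I(z)<k\beta.$$

Then, for each $\delta>0$, with high probability there are at least $e^{(k\beta-\mathcal I(z)-2\delta)\ell}$ points of $M_N(r)$ within distance $\lambda/\ell+r$ of $x(z)$, pairwise more than $r$ apart.

**Proof.** We may assume $\mathcal I(z)+2\delta<k\beta$. In $x(z)+S$ take a cubic grid with spacing $r\ell^{2/\alpha}$. Let $G_N$ be its part within distance $\lambda/\ell$ of $x(z)$. Its cardinality is $g_N=e^{(k\beta+o(1))\ell}$. Apply Lemma 4.3 at all these centers, and put

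$$\Sigma=\sum_{x\in G_N}\mathcal L_x\mathbf 1_{\mathcal E_x}.$$

Then $\mathbf E\Sigma=(1-o(1))g_N$.

For distinct centers, (3), (9) and (17) give

$$N\,\big|\mathbf E(w_x-1)(w_{x'}-1)\big|\le CN\lambda^2(r\ell^{-2}+r^2)=C(\ell^{-1}+\ell r)\to0.$$

Since $\mathbf Ew_x=1$, it follows that

$$\mathbf E\mathcal L_x\mathcal L_{x'}=(\mathbf Ew_xw_{x'})^N=1+o(1)$$

uniformly. Using (18) for the diagonal terms, we obtain

$$\mathbf E\Sigma^2\le g_Ne^{(\mathcal I(z)+\delta)\ell}+(1+o(1))g_N^2=(1+o(1))g_N^2.$$

Hence $\Sigma/g_N\to1$ in probability. By (18), at least $\Sigma e^{-(\mathcal I(z)+\delta)\ell}$ of the events $\mathcal E_x$ occur. Each gives an $r$-minimum within $r$ of its center, and the spacing eventually exceeds $3r$. Q.E.D.

**Proof of Theorem 4.1.** Use Case P, where $\ell=Nr=(c+o(1))\log N$.

$1^0$. Take $\eta$ from Lemma 4.2, and cover $X$ by $Cr^{-n}$ balls of radius $\eta r$ centered in $X$. The expected number of them that meet $M_N(r)$ is at most $N^{n-cI_0+o(1)}$. Markov's inequality gives (a).

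$2^0$. We have $\ell r\to0$ and $\ell^{-1}\log(1/r)\to1/c$. Lemma 4.4 with $\beta=1/c$ gives (b). Q.E.D.

**COROLLARY 4.1.** Let $f$ be a jump function, and let $x$ be a two-sided point at which the jumps decorrelate in at least one direction. If $Nr/\log N\to0$, then $\operatorname{dist}(x,M_N(r))\to0$ in probability. In both examples of Section 2 this holds at every point of $O$.

Indeed, $I(x)<\infty$, so Theorem 4.1(b) applies for small $c$. Near $x$, the set $M_N(r)$ eventually contains $M_N(c\log N/N)$.

**Remark 4.1.** For $n=1$, in the setting of Lemma 3.2, put $\psi(s)=bs+\int(e^{sJ}-1)a_+\,d\nu_x$. For measures on $[-1,1]$,

$$\Psi_x(m)=\int_0^1\big[\psi(m\{u>t\})+\psi(-m\{u<-t\})\big]\,dt.$$

Hence $I(x)=-\inf_s\psi(s)$ is a Cramér exponent. If $b=0$ and unit jumps go up and down at rates $p_+$ and $p_-$, then $I=(\sqrt{p_+}-\sqrt{p_-})^2$. Similarly, $Q(g)=g^2/(2V_{x^*}(1))$.

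**Remark 4.2.** Without decorrelation in all directions, $k$ cannot in general be replaced by $n$. Let $f=f_1(x_1,\theta')+f_2(x_2,\theta'')$ with independent $\theta',\theta''$. If $x_2$ is stationary for $\mathbf Ef_2$, then $I(x)=I_1(x_1)$. The first coordinate of an $r$-minimum is an $r$-minimum for $f_1$. So these points disappear near $x$ as soon as $cI(x)>1$, although $n=2$.

## 5. MINIMA NEAR STATIONARY POINTS AND CONSISTENCY OF LOCAL SOLUTIONS

When $Nr/\log N\to\infty$, Theorem 4.1 confines the $r$-minima to neighborhoods of stationary points. We now find their shape there. For a nondegenerate stationary point and $k\ge1$, put

$$\mathcal K_k=\{z\in R^n:\ Q(Hz)\le k\}.$$

By Lemma 3.1, this is a compact convex set with $0$ in its interior.

**THEOREM 5.1.** Let $f$ be a jump function. Let $x^*$ be a nondegenerate stationary point at which the jumps decorrelate in $k$ directions, and let $U$ be a sufficiently small closed ball around it. Suppose that $Nr/\log N\to\infty$ and $Nr^3\to0$. Put

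$$\lambda=\Big(\frac{\log(1/(Nr^3))}{2Nr}\Big)^{1/2},\qquad \mathcal Z_N=\frac{(M_N(r)\cap U)-x^*}{\lambda}.$$

Then, for every $\varepsilon>0$, with high probability

$$\mathcal Z_N\subset\mathcal K_n+B(0,\varepsilon),\qquad \mathcal K_k\subset\mathcal Z_N+B(0,\varepsilon). \tag{20}$$

If $k=n$, then $\mathcal Z_N\to\mathcal K_n$ in probability in the Hausdorff metric. No condition is imposed on the signs of the eigenvalues of $H$.

We first exclude minima far from $x^*$ on this scale.

**LEMMA 5.1.** Let $U$ be a sufficiently small closed ball around a nondegenerate stationary point $x^*$. There is $C_2$ such that, if $r$ is small, $d\ge r/2$ and $Nrd^2\ge C_2$, then

$$\mathbf P\{\exists\,y\in M_N(r)\cap U:\ \|y-x^*\|\ge d\}\le C(d/r)^ne^{-\gamma Nrd^2}. \tag{21}$$

**Proof.** Take $U$ of radius less than one, so that we may assume $d\le1$. On a neighborhood of $U$ the Hessian is bounded and $\|\nabla F(y)\|\ge\gamma\|y-x^*\|$.

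If $\|y-x^*\|\ge d\ge r/2$, a gradient step whose length is a small fixed fraction of $r$ lowers $F$ by more than $\gamma rd$. If $y$ is an $r$-minimum, this step does not lower $F_N$. Hence $\operatorname{osc}(F_N-F;B(y,r))>\gamma rd$.

Cover $\{y\in U:d\le\|y-x^*\|\le2d\}$ by $C(d/r)^n$ balls of radius $r$. Apply Lemma 3.3 to the doubled balls with $t=\gamma rd$. For large $C_2$, this gives (21) for that shell. Now sum over the shells with radii $2^jd$, $j\ge0$. Q.E.D.

**Proof of Theorem 5.1.** Here $\ell=Nr\lambda^2=\frac12\log(1/(Nr^3))\to\infty$, and eventually $\ell\le\log N$. Thus $\lambda\to0$ and $\ell r\to0$. Moreover,

$$\lambda/r=\sqrt\ell\,e^\ell.$$

We are in Case G, with $\beta=1$.

$1^0$. Apply (21) with $d=A\lambda$. Its right side is $C(A\sqrt\ell e^\ell)^ne^{-\gamma A^2\ell}$, which tends to zero for a large fixed $A$. So $\mathcal Z_N\subset B(0,A)$ with high probability.

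$2^0$. On the compact set $\{\|z\|\le A,\ \operatorname{dist}(z,\mathcal K_n)\ge\varepsilon\}$ we have $Q(Hz)>I_0$ for some $I_0>n$. Its image under $z\mapsto x(z)$ is covered by $C(\lambda/r)^n=e^{(n+o(1))\ell}$ of the balls in Lemma 4.2. With high probability none of them meets $M_N(r)$. This proves the first inclusion in (20).

$3^0$. By homogeneity of $Q$, the set $\mathcal K_k$ has a finite $\varepsilon/2$-net of points with $Q(Hz)<k$. Apply Lemma 4.4 at each of them. Since $\lambda/\ell+r=o(\lambda)$, the second inclusion follows. Q.E.D.

We can now say exactly when local solutions of (2) are informative about (1).

**THEOREM 5.2.** Let $f$ be a jump function and $X\subset O$ a compact set. Assume that the set $X^*$ of stationary points of $F$ in $X$ is nonempty and lies in the interior of $X$. Assume that each of them is nondegenerate and that the jumps decorrelate there in at least one direction. Let $r\to0$, and put

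$$\Delta_N=\sup\{\operatorname{dist}(y,X^*):\ y\in M_N(r)\cap X\},\qquad\sup\varnothing=0.$$

(a) $\Delta_N\to0$ in probability if and only if $Nr/\log N\to\infty$.

(b) $N^{1/3}\Delta_N$ is bounded in probability if and only if $\liminf Nr^3>0$.

(c) Let $x^*\in X^*$ be a saddle or a maximum, and let $U$ be a sufficiently small ball around it. Then $M_N(r)\cap U$ is empty with high probability if and only if $Nr^3\to\infty$.

(d) If $Nr^3\to\infty$, then with high probability $M_N(r)\cap X$ is exactly the union of the sets $\operatorname{argmin}_UF_N$, where $U$ runs over small fixed closed balls around the local minimizers of $F$ in $X^*$.

**Proof.** The set $X^*$ is finite. We repeatedly use that $M_N(r)$ decreases in $r$.

$1^0$. The function $I$ is bounded below by a positive constant on $\{x\in X:\operatorname{dist}(x,X^*)\ge\varepsilon\}$. If $Nr/\log N\to\infty$, Theorem 4.1(a) with large $c$ excludes $r$-minima from this set.

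Conversely, suppose that $r\le c\log N/N$ along a subsequence. By Lemma 3.1, arbitrarily near a point of $X^*$ there is a nonstationary two-sided point $x$ with $cI(x)<1$. Condition (9) holds there as well. By Theorem 4.1(b), $r$-minima accumulate at $x$ along the subsequence. This proves (a).

$2^0$. Suppose that $r\ge r'=cN^{-1/3}$ eventually. Use (a), and then (21) for the radius $r'$ with $d=AN^{-1/3}$. For large $A$ we obtain

$$\limsup_{N\to\infty}\mathbf P\{N^{1/3}\Delta_N>A\}\le C(A/c)^ne^{-\gamma cA^2}.$$

Conversely, suppose that $Nr^3\to0$ along a subsequence. On it, apply Theorem 5.1 to the radius $\max(r,N^{-1/2})$. With high probability $\Delta_N\ge\gamma\lambda$, while $N^{1/3}\lambda\to\infty$. This proves (b).

$3^0$. Let $Nr^3\to\infty$. By (a) and by (21) with $d=r/2$, with high probability all $r$-minima in $X$ lie within $r/2$ of $X^*$.

Suppose that $H$ has a unit eigenvector $e$ with a negative eigenvalue. For $y\in B(x^*,r/2)$, one of the values $F(y\pm re)$ is less than $F(y)-\gamma r^2$. An $r$-minimum at $y$ would therefore force

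$$\operatorname{osc}(F_N-F;B(x^*,2r))>\gamma r^2.$$

By (13), this has probability at most $e^{-\gamma Nr^3}\to0$. This proves sufficiency in (c).

Now let $x^*$ be a local minimizer. By (13), $\operatorname{osc}(F_N-F;U)\to0$ in probability. So the minimizers of $F_N$ over $U$ tend to $x^*$, and with high probability they are $r$-minima. Any two $r$-minima in $B(x^*,r/2)$ are within $r$ of each other, and hence have the same value. This proves (d).

$4^0$. It remains to prove necessity in (c). Suppose that $r\le r'=cN^{-1/3}$ along a subsequence. Let $p_N$ be the probability that $B(x^*,r')$ contains an $r'$-minimum. It suffices to show that $\liminf p_N>0$.

If not, then along some subsequence we can choose $\ell\to\infty$ with $\ell\le\log N$ and $p_N\le e^{-\ell}$. Put $\lambda=(\ell/(Nr'))^{1/2}$. Then $\lambda\to0$ and $r'/\lambda=(c^3/\ell)^{1/2}\to0$, so Case G applies. Lemma 4.3 with $z=0$, $Q(0)=0$ and $\delta=1/2$ gives $p_N\ge(1-o(1))e^{-\ell/2}$. This is a contradiction. Q.E.D.

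## REFERENCES

1. Yu. M. Ermol'ev and V. I. Norkin, "Stochastic generalized gradient method for nonconvex nonsmooth stochastic optimization," Cybern. Syst. Anal., **34**, No. 2, 196–215 (1998).
2. Yu. M. Ermoliev and V. I. Norkin, "On nonsmooth and discontinuous problems of stochastic systems optimization," Eur. J. Oper. Res., **101**, 230–244 (1997).
3. Y. Chen, Y. Sun, and W. Yin, "Run-and-Inspect Method for nonconvex optimization and global optimality bounds for R-local minimizers," Math. Program., **176**, 39–67 (2019).
4. S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," Ann. Statist., **46**, 2747–2774 (2018).
5. Z. Qi, Y. Cui, Y. Liu, and J.-S. Pang, "Statistical analysis of stationary solutions of coupled nonconvex nonsmooth empirical risk minimization," arXiv:1910.02488 (2019).
6. L. Tian and J. O. Royset, "Lipschitzian SLLNs for random functions," arXiv:2607.20411 (2026).
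7. P. Wang, M. Díaz, and L. Jiang, "Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization," arXiv:2611.01384 (2026).
8. J. Kim and D. Pollard, "Cube root asymptotics," Ann. Statist., **18**, 191–219 (1990).
9. Yu. M. Ermoliev, V. I. Norkin, and R. J.-B. Wets, "The minimization of semicontinuous functions: mollifier subgradients," SIAM J. Contr. Optim., **33**, 149–167 (1995).
10. Y. Zhang, P. Liang, and M. Charikar, "A hitting time analysis of stochastic gradient Langevin dynamics," in: Proc. Conference on Learning Theory (2017).
11. C. Jin, L. T. Liu, R. Ge, and M. I. Jordan, "On the local minima of the empirical risk," arXiv:1803.09357 (2018).
12. P. Erdős and A. Rényi, "On a new law of large numbers," J. Analyse Math., **23**, 103–111 (1970).
13. W. Stute, "The oscillation behavior of empirical processes," Ann. Probab., **10**, 86–107 (1982).
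14. P. Deheuvels and D. M. Mason, "Functional laws of the iterated logarithm for the increments of empirical and quantile processes," Ann. Probab., **20**, 1248–1287 (1992).
15. N. Chenavier and R. Hemsley, "Extremes for the inradius in the Poisson line tessellation," Adv. Appl. Probab., **48**, 544–573 (2016).
16. R. J. Adler, E. Moldavskaya, and G. Samorodnitsky, "On the existence of paths between points in high level excursion sets of Gaussian random fields," Ann. Probab., **42**, 1020–1053 (2014).
17. Yu. I. Ingster and I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, New York (2003).
18. N. N. Chentsov, "Lévy Brownian motion for several parameters and generalized white noise," Theory Probab. Appl., **2**, 265–266 (1957).
19. A. W. van der Vaart and J. A. Wellner, Weak Convergence and Empirical Processes, Springer, New York (1996).
20. O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," C. R. Math. Acad. Sci. Paris, **334**, 495–500 (2002).
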